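# Divergence of Bootstrap, Set-Membership, and Optimally Adapted Particle Filters: Linear-Gaussian Tracking of Accelerating Targets

Claude

*Autonomous unpublished manuscript*

**Abstract**—A distributed particle filter (PF) that exchanges weights has a communication load proportional to its number of particles $M$. This paper examines whether a fixed $M$ can sustain a track indefinitely. The target follows a standard linear-Gaussian kinematic model of order $r$, where $r=3$ is the nearly constant acceleration model. Its position is measured in Gaussian noise, and particles are re-sampled at every step. For every $r\ge3$, the time-averaged root mean-square position error at time $k$ grows as $\sqrt{\log M}\,k^{r}$ with positive probability, whereas discarding all measurements costs only $k^{r-1/2}$. This holds for the bootstrap PF with any $M\ge2$. It also holds for the set-membership constrained PF with a fixed inflation factor and $M$ above a constant, however its sets are chosen. If $r\not\equiv2\pmod 4$, in particular for $r=3,4,5$, this divergence is almost sure and sets in within a time polynomial in $M$. The optimal importance density is analyzed for piecewise-constant state noise, position-only sensors, and multinomial re-sampling. For every $M$ and every noise level, its mean-square error is bounded if $r\le2$, while its error grows exponentially, almost surely, if $r\ge3$.

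**Index Terms**—Particle filter, sensor network, adaptation, set-membership, track divergence, relay feedback.

## I. INTRODUCTION

Suppose that a sensor network without a fusion center must follow a maneuvering target over a long period. If the sensors share a random seed, each can run a copy of the same particle filter (PF), and only the weights need to be exchanged [11]. The communication load is then proportional to the number of particles $M$.

To keep $M$ small, Farahmand, Roumeliotis, and Giannakis [11] adapt the importance sampling (IS) density to the data. Their set-membership constrained PF (SMC-PF) inflates the prior on a set agreed upon by the sensors. It is an inexpensive step from the bootstrap PF (B-PF) [14] toward the optimal IS density [10]. The guarantees in [11] concern a single time step, or the limit $M\to\infty$ at a fixed time as in [6]. A network designer faces the opposite limit, since bandwidth fixes $M$ while time runs on.

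Error bounds that are uniform in time are available for mixing signals [7], and in a time-averaged sense for ergodic ones [22]. Weaker conditions keep the asymptotic variance under control [9], [23], but there $M\to\infty$ is taken first. For fixed $M$, the optimal IS density is accurate under a contraction assumption [16]. The kinematic models used in tracking [2] are not ergodic, and the stability of re-sampling filters for such signals is singled out as open in [8].

On the negative side, weights collapse in high dimension [4], and a PF of fixed size can make large errors infinitely often [13]. The closest result is [5], which proves divergence of diffusion Monte Carlo with a fixed population when the linear drift is unstable. In a kinematic model, however, every eigenvalue equals one. A target of order $r$ strays by about $k^{r-1/2}$ in $k$ steps, while repeated selection can move the particles by about $k^r$. The filter therefore has ample power to catch up.

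The first contribution of this paper is to show that this power destroys the track when $r\ge3$. Theorems 1 and 2 cover linear-Gaussian sensors at any noise level, any spatial dimension, and any unbiased re-sampling applied at every step. They apply to the B-PF with $M\ge2$. For $M$ above a constant, they apply to every IS density within a fixed factor of the prior, which includes the SMC-PF. The error grows at the exact order $\sqrt{\log M}\,k^r$ with positive probability. For $r\not\equiv2\pmod4$ it does so almost surely, after a time polynomial in $M$.

The second contribution concerns the density that adaptation schemes try to imitate. For piecewise-constant state noise, position-only sensors, and multinomial re-sampling, Theorem 3 shows that the optimal IS density has bounded mean-square error (MSE) exactly when $r\le2$. Otherwise it diverges exponentially. These findings do not contradict [11], whose simulations use $r=2$ over a short horizon.

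The proofs borrow several ideas. Keeping the best of $M$ Gaussian offspring produces a push of fixed mean size, as is known from evolution strategies [3]. A PF that has fallen behind thus acts as a relay controller. Relay or saturated linear feedback cannot globally stabilize three or more integrators [12], [21]. Transience is deduced from a scaling limit, as in queueing theory [18], and Theorem 3 uses the sampling zeros of [1]. The main work is to reduce the PF to a relay with estimates that are uniform in $M$ and in the adaptation rule.

Section II sets up the problem, and Section III develops the relay description. Section IV proves divergence and bounds its onset. Section V treats the optimal IS density, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENT

The target moves in $\mathbb R^D$. Its state $x$ has blocks $x[0],\dots,x[r-1]\in\mathbb R^D$, which are the position and its first $r-1$ derivatives. Let $S$ be the shift given by $(Sx)[j]=x[j+1]$ and $(Sx)[r-1]=0$. With the sampling period as the unit of time,
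$$x_k=Fx_{k-1}+B\xi_k^0,\qquad F:=e^{S},\tag{1}$$
where $x_0$ is Gaussian and the $\xi^0_k$ are independent standard Gaussian vectors. The block rows of $B$ are denoted by $B_0,\dots,B_{r-1}$.

Each sensor measures a linear function of $x_k$ in independent Gaussian noise. The measurements have a sufficient statistic
$$y_k=Hx_k+v_k,$$
where $v_k$ is standard Gaussian and $H$ has full row rank. The following is assumed throughout.

**A1.** $B_0B_0^T$ is nonsingular, and $B_{r-1}B_0^T=\kappa B_0B_0^T$ for some $\kappa>0$.

**A2.** $H^TH=\operatorname{diag}(J,J')$, where the $D\times D$ position block $J$ is positive definite. The matrix $A:=HB$ has full row rank.

Condition A1 holds for both the piecewise-constant and the discretized white-noise models of [2]. Condition A2 holds when the network measures the whole position and nothing else. If $BB^T$ is nonsingular, it also allows separate measurements of any of the derivatives.

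After a change of spatial coordinates, $B_0B_0^T=I$. Since $B_{r-1}$ has rank $D$, the pair $(F,B)$ is controllable in $r$ steps. Since $r$ consecutive positions determine a noise-free trajectory, the Kalman filter has bounded MSE.

Fix $\beta\in(0,1]$, and let $\varphi$ be the standard Gaussian density. The filter draws $\tilde x_0^{(1)},\dots,\tilde x_0^{(M)}$ from the prior and repeats four steps.

**S1)** Choose functions $h^{(m)}_k$ with $\beta\le h_k^{(m)}\le1/\beta$ such that each $h_k^{(m)}\varphi$ is a density. They may depend on the past, the current measurements, and auxiliary random numbers.

**S2)** Draw $\xi_k^{(m)}\sim h_k^{(m)}\varphi$ independently, and set $x_k^{(m)}=F\tilde x_{k-1}^{(m)}+B\xi_k^{(m)}$.

**S3)** Form normalized weights $\bar w_k^{(m)}\propto \exp(-\frac12|Hx_k^{(m)}-y_k|^2)/h_k^{(m)}(\xi_k^{(m)})$, and output $\hat x_k=\sum_m\bar w_k^{(m)}x_k^{(m)}$.

**S4)** Re-sample $\tilde x_k^{(1)},\dots,\tilde x_k^{(M)}$ by any rule that gives particle $m$ an expected number $M\bar w_k^{(m)}$ of copies.

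The B-PF corresponds to $\beta=1$. The SMC-PF multiplies the prior by $1$ inside a set $\mathcal E_k$ and by $\beta$ outside, and divides by a constant in $[\beta,1]$ [11, Eq. (10)]. With exact sampling and exact weights, it is therefore of the form S1–S4 for every choice of $\mathcal E_k$.

**A3.** Either $\beta=1$ and $M\ge2$, or $\beta<1$ and $M\ge M_0$. The constant $M_0$ is fixed in the proof of Proposition 1, and depends only on the model and $\beta$.

The problem is to determine, for fixed $M$, the long-run behavior of
$$\mathrm{RMSE}_k:=\Big(\frac1k\sum_{j=1}^k|\hat x_j[0]-x_j[0]|^2\Big)^{1/2}.$$

Sections III and IV assume A1–A3 and $r\ge3$. There, $c$ and $C$ denote positive constants that may change from line to line. These constants, and those in $O(\cdot)$, depend on the model and $\beta$, but not on $M$ or on time. The history through S4 at time $k$ is denoted by $\mathcal F_k$. The martingale results used can be found in [15].

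Let $\mu$ be the expected maximum of $M$ independent standard normal variables. Then $\mu^2\ge1/\pi$ and $c\log M\le\mu^2\le2\log M$, and $\mu^2/(2\log M)\to1$ as $M\to\infty$. In particular, lower bounds of the forms $e^{-C\mu^2}$ and $M^{-C}$ are interchangeable.

The *error* of a particle $x$ at time $k$ is $e:=(x-x_k)/\mu$, and its position error is $p:=e[0]$. Likewise, $\hat p_k:=(\hat x_k-x_k)[0]/\mu$. Along any line of descent,
$$e_k=Fe_{k-1}+B\omega_k,\qquad \omega_k:=(\xi_k-\xi_k^0)/\mu,\qquad|\omega_k|\le2\nu_k,\tag{2}$$
where $\mu\nu_k$ is the largest of $|v_k|$, $|\xi_k^0|$, and the $|\xi_k^{(m)}|$.

A union bound gives $P(\nu_k>t\mid\mathcal F_{k-1})\le CMe^{-\mu^2t^2/4}$. Hence, for a large constant $t_*$,
$$P(\nu_k>t\mid\mathcal F_{k-1})\le q(t):=e^{-\mu^2t^2/8},\qquad t\ge t_*.\tag{3}$$
The same bound holds for $\max_m|\xi_k^{(m)}|/\mu$, conditionally on everything preceding S2.

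## III. RE-SAMPLING AS RELAY FEEDBACK

Call $k$ a *collapse time* if the re-sampled particles $\tilde x_k^{(m)}$ all coincide. This section shows that a cloud far from the target collapses repeatedly, and that its error then follows an unstable differential equation.

### A. Collapse of the Particle Cloud

Fix a step $k$, and condition on everything preceding S2. Particle $m$ has log-likelihood
$$\ell_m=-\tfrac12|u_m+A\xi_k^{(m)}|^2,\qquad u_m:=HF\tilde x_{k-1}^{(m)}-y_k.$$
Let $\Gamma(t)$ be the event that $\max_m|\xi_k^{(m)}|\le\mu t$, that one log-likelihood exceeds all others by at least $\mu^2t^3$, and that only this particle survives S4.

**Lemma 1.** *If $t_*$ is large enough, the following hold for $t\ge t_*$.*

*i) With probability at least $1-q(t)$, no particle with $\ell_m\le\max_j\ell_j-\mu^2t^3$ survives.*

*ii) If $\min_m|A^Tu_m|\ge\mu d$ with $d\ge t^4$, then*
$$P(\Gamma(t))\ge\big(1-3\sqrt{q(t)}\big)\exp\big(-8\beta^{-2}\mu^2t^4/d\big),$$
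*and the first factor is at least $1/2$.*

*iii) If all $u_m$ equal $u\neq0$, then on $\Gamma(t)$ the survivor maximizes $\hat n^T\xi_k^{(m)}$, where $\hat n:=-A^Tu/|A^Tu|$.*

*Proof:* Put $g:=\mu^2t^3$, $R:=\mu t$, and $q:=q(t)$. The particles in i) have at most $M^2\beta^{-2}e^{-g}\le q$ copies in expectation, which proves i).

In iii), $\ell_m=\text{const}+|A^Tu|\,\hat n^T\xi_k^{(m)}-\frac12|A\xi_k^{(m)}|^2$. On $\Gamma(t)$ the last term is smaller than $g$ in magnitude, and the claim follows.

For ii), fix $m$ and the draws of all other particles, and let $\lambda:=\max_{j\ne m}\ell_j$. Consider a line $\xi=\xi_\perp+sn_m$, where $n_m:=-A^Tu_m/|A^Tu_m|$ and $\xi_\perp\perp n_m$. On $\{|\xi|\le2R\}$,
$$\partial_s\ell_m\ge\mu d-2\|A\|^2R\ge\mu d/2.$$
Let $\delta:=2g/(\mu d)$, so that $\delta\le R/2$. Suppose that the set
$$I:=\{s:\ |\xi|\le R,\ \lambda\le\ell_m<\lambda+g\}$$
is nonempty, with left endpoint $s_0$. Then $I\subseteq[s_0,s_0+\delta]$, and $\ell_m\ge\lambda+g$ on $I':=[s_0+\delta,s_0+R]$.

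The function $e^{-s^2/2+2Rs}$ is nondecreasing for $s\le2R$, and $R\ge1$. The ratio of the Gaussian masses of $I$ and $I'$ is therefore at most
$$\frac{e^{2R\delta}-1}{1-e^{-2R(R-\delta)}}\le2(e^{2R\delta}-1).$$
The factor $h_k^{(m)}$ multiplies this ratio by at most $\beta^{-2}$.

Let $G$ be the event that one log-likelihood leads by at least $g$. Integrating over the lines and the other draws, and summing over $m$, yields
$$1-q-P(G)\le2\beta^{-2}(e^{2R\delta}-1)P(G).$$
Since $1+b(e^x-1)\le e^{bx}$ for $b\ge1$, it follows that $P(G)\ge(1-q)e^{-a}$ with $a:=8\beta^{-2}\mu^2t^4/d$. By (3) and i), $P(\Gamma(t))\ge e^{-a}-3q$. Finally, $e^a\le q^{-1/2}$ and $3\sqrt q\le1/2$ for large $t_*$. $\square$

**Lemma 2.** *Given any history, with probability at least $M^{-C}$ a collapse time occurs within $r+1$ steps, with $\nu_j\le C$ at every step up to it.*

*Proof:* Take $t=t_*$. At each step, $|v_j|,|\xi_j^0|\le\mu t_*$ with probability at least $1/2$. If then $\min_m|A^Tu_m|\ge\mu t_*^4$, Lemma 1 gives a collapse with probability at least $M^{-C}$.

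Otherwise $|u_m|\le C\mu$ for some $m$, because $A$ has full row rank. By (3) and Lemma 1-i), with probability at least $1/2$ one has $\nu_j\le t_*$ and every survivor has log-likelihood at least $-C\mu^2$. Every survivor then satisfies $|p|\le C$.

Suppose that this second alternative occurs $r$ times in a row. Each surviving line of descent has $r$ consecutive bounded position errors, so (2) gives $|e|\le C$. At the next step, require that $|\xi^0_j|\le\mu t_*$ and that $v_j/\mu$ lie in a fixed unit ball far enough from the origin. This has probability at least $M^{-C}$, and it forces the first alternative. $\square$

### B. The Relay Equation

Define the *scale* of an error vector, and the associated dilation, by
$$\rho(e):=\max_j|e[j]|^{1/(r-j)},\qquad(\Delta_Le)[j]:=L^{r-j}e[j].$$
Then $\rho(\Delta_Le)=L\rho(e)$ and $\Delta_L^{-1}F\Delta_L=e^{S/L}$.

At large scales the position dominates the error. The direction in Lemma 1-iii) is then close to the unit vector $n(p):=-B_0^TJp/|Jp|$. By A1, this leads to the equation
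$$p^{(r)}=B_{r-1}n(p)=-\kappa\,Jp/|Jp|.\tag{4}$$
A *relay trajectory* is an absolutely continuous path $X=(p,p',\dots,p^{(r-1)})$ such that $p$ has finitely many zeros and (4) holds almost everywhere.

**Lemma 3.** *For every $\eta>0$ there exist $\gamma>0$ and a continuous function $V$, positive somewhere, with $V(\Delta_Le)=L^\gamma V(e)$ and the following property. Let $\mathcal C$ be the whole space if $r\not\equiv2\pmod4$, and $\mathcal C:=\{V\ge0\}$ otherwise. Then $V(X(\eta))>V(X(0))$ for every relay trajectory on $[0,\eta]$ with $X(0)\in\mathcal C$ and $\rho(X(0))=1$.*

*Proof:* Write $\langle i,j\rangle:=\kappa^{-1}(p^{(i)})^TJp^{(j)}$ and $U:=|Jp|$. Equation (4) gives $\langle0,r\rangle=-U$ and $\langle1,r\rangle=-U'$. The derivatives of the sums below telescope.

If $r=2m-1$, take $\gamma=r$ and
$$V:=(-1)^m\Big(U+\sum_{i=1}^{m-1}(-1)^{i-1}\langle i,r-i\rangle\Big),\qquad V'=\langle m,m\rangle.$$
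Since $|p^{(r)}|=\kappa$ almost everywhere, $p^{(m)}$ does not vanish identically. The increase is therefore strict.

If $r=2m$ with $m$ even, take $\gamma=r+1$ and
$$V:=-\sum_{i=0}^{m-1}(-1)^i\langle i,r-1-i\rangle,\qquad V'=U+\langle m,m\rangle.$$
In both cases, $V$ is positive at a suitable state whose only nonzero blocks are the two in the first summand.

If $r=2m$ with $m\ge3$ odd, define
$$\mathsf E:=U+\sum_{i=1}^{m-1}(-1)^{i-1}\langle i,r-i\rangle+\tfrac12\langle m,m\rangle,\qquad\Psi:=\sum_{i=1}^{m-1}(-1)^i\,i\,\langle i,r-1-i\rangle.$$
Then $\mathsf E'=0$ and $\Psi'=U+(m-\frac12)\langle m,m\rangle-\mathsf E$.

The paths with $\rho(X(0))=1$ and $|p^{(r)}|\le\kappa$ form a compact set, and none of them has $p\equiv0$. Hence $\int_0^\eta U\ge c$ for all of them.

Take $\gamma=r+1$ and $V:=\Psi-b|\mathsf E|^{(r+1)/r}$. For large $b$, the conditions $V\ge0$ and $\rho=1$ force $\eta|\mathsf E|<c$, so that $V(X(\eta))>V(X(0))$. Finally, let $p'=-p^{(r-2)}\ne0$ with all other blocks zero. Then $\mathsf E=0$ and $V=\Psi>0$. $\square$

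For $r=3$, the function is simply $V=|Jp|+\kappa^{-1}(p')^TJp''$.

### C. Growth over One Block

Start at a collapse time, relabeled $0$, with common error $e_0$ and large scale $L:=\rho(e_0)$. A constant $\eta\le1/3$ will be fixed below. The *block* consists of steps $1,\dots,\tau$, where $\tau$ is the smaller of $\lceil2\eta L\rceil$ and the first collapse time not before $\eta L$. Thus $\eta L\le\tau\le L$.

Step $j$ is *far* if all re-sampled particles at time $j-1$ satisfy $\rho(e)\le2L$ and $|p|\ge L^{r-1/4}$. It is *regular* if, in addition, $j-1$ is a collapse time. Both properties are $\mathcal F_{j-1}$-measurable. With $a_*:=t_*^2+16\pi+1$, consider three conditions.

**B1.** $\sum_{j\le\tau}\nu_j^2\le a_*L$.

**B2.** Every far step $j\le\tau$ ends in a collapse.

**B3.** For all $k\le\tau$, one has $\big|\sum_{j\le k,\ j\text{ regular}}(\omega_j-n(p_{j-1}))\big|\le\epsilon L$, where $\omega_j$ belongs to the survivor.

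Rescale a line of descent by setting $X(k/L):=\Delta_L^{-1}e_k$ and interpolating linearly. By (2),
$$X(k/L)=e^{(k-k')S/L}X(k'/L)+\sum_{j=k'+1}^ke^{(k-j)S/L}\Delta_L^{-1}B\omega_j.\tag{5}$$
The last block of $\Delta_L^{-1}B\omega_j$ is $B_{r-1}\omega_j/L$, and the others are $O(\nu_j/L^2)$. Under B1, the Cauchy–Schwarz inequality gives, at grid points,
$$|X(s+\theta)-X(s)|\le C\sqrt\theta,\tag{6}$$
$$\big|X(s+\theta)[0]-(e^{\theta S}X(s))[0]\big|\le C(\theta^{r-1}+L^{-1})\sqrt\theta.\tag{7}$$

These constants do not depend on $\eta$. Fix $\eta$ so small that (6) keeps $\rho(X)$ in $[1/2,2]$ throughout the block. Take $V$, $\gamma$, and $\mathcal C$ from Lemma 3, and fix $C_V$ with $|V|\le C_V\rho^\gamma$.

The block *succeeds* if $\tau$ is a collapse time and
$$\frac L2\le\rho(e_\tau)\le2L,\qquad V(e_\tau)\ge V(e_0)+c_0L^\gamma,\qquad\sum_{j=1}^\tau|\hat p_j|^2\ge c_0L^{2r+1}.\tag{8}$$

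**Lemma 4.** *There exist $\epsilon,c_0>0$ and $L_*$, independent of $M$, such that every block with $e_0\in\mathcal C$ and $L\ge L_*$ that satisfies B1–B3 succeeds.*

*Proof:* Otherwise there is a sequence of blocks, with arbitrary values of $M$, which satisfy B1–B3 and fail while $L\to\infty$ and $\epsilon,c_0\to0$.

The first step is to show that collapse times become dense. Fix a small $\theta>0$, and let $k'$ be a collapse time with $k'+\theta L+1\le\tau$. The polynomial $s\mapsto(e^{sS}X(k'/L))[0]$ has degree less than $r$, and its coefficient vector is bounded away from zero. Its norm thus reaches $c\theta^{r-1}$ somewhere in $[0,\theta]$.

By (7), all lines of descent stay within $C\theta^{r-1/2}+o(1)$ of this polynomial. For small $\theta$ and large $L$, one of the next $\theta L+1$ steps is therefore far, and by B2 it ends in a collapse.

Consequently, the gaps between collapse times are $o(L)$, the time $\tau$ is a collapse time, and $\tau/L\to\eta$. By (6), after rescaling, all particles lie uniformly within $o(1)$ of the line of descent ending at $e_\tau$. The same is then true of the estimate.

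By (6) and B1, along a subsequence this line converges uniformly on $[0,\eta]$ to a path $X$. Along a further subsequence, the step functions $B_{r-1}\omega_{\lceil sL\rceil}$ converge weakly in $L^2$ to some $f$. Equation (5) gives $X=(p,\dots,p^{(r-1)})$ with $p^{(r)}=f$. Since $X$ never vanishes, Taylor's formula shows that the zeros of $p$ are isolated, and hence finite in number.

Take a closed subinterval of $(0,\eta)$ free of zeros. Eventually all steps in a neighborhood of it are far, so all steps in it are regular. Condition B3 gives $f=B_{r-1}n(p)$ almost everywhere on it.

Thus $X$ is a relay trajectory with $X(0)\in\mathcal C$ and $\rho(X(0))=1$. Both $V(X(\eta))-V(X(0))$ and $\int_0^\eta|p|^2$ are positive, so (8) eventually holds. This is a contradiction. $\square$

When $L$ is a constant and $M$ is large, condition B2 may be improbable. The next result shows that the cost of imposing it decays quickly with $L$.

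**Proposition 1.** *If $L_*$ is large enough, a block with $e_0\in\mathcal C$ and $L\ge L_*$ succeeds with conditional probability at least $\exp(-C\mu^2L^{-3/2})$.*

*Proof:* Put $t:=L^{1/16}$. At a far step $j$, let $\Gamma_j:=\Gamma(t)\cap\{|v_j|,|\xi_j^0|\le\mu t\}$. When these two noise bounds hold, A2 gives
$$A^Tu_m=\mu\big(B_0^TJp+O(L^{r-1})\big),\tag{9}$$
where $p$ is the position error of the parent. Lemma 1 applies with $d=cL^{r-1/4}\ge cL^{11/4}$. Together with (3), it yields
$$P(\Gamma_j\mid\mathcal F_{j-1})\ge\exp(-C\mu^2L^{-5/2}).\tag{10}$$

Define a probability measure $Q$ by
$$\frac{dQ}{dP}:=\prod_{j\le\tau,\ j\text{ far}}\frac{\mathbb 1_{\Gamma_j}}{P(\Gamma_j\mid\mathcal F_{j-1})}\le\exp(C\mu^2L^{-3/2}).\tag{11}$$
Under $Q$, each far step is conditioned on $\Gamma_j$, so B2 holds.

For large $L_*$, the bound in (10) exceeds $e^{-\mu^2}$. Then (3) gives $Q(\nu_j>s\mid\mathcal F_{j-1})\le e^{-\mu^2s^2/16}$ for $s\ge t_*$. All conditional moments of $\nu_j$ under $Q$ are thus bounded uniformly in $M$, and the second is at most $a_*-1$.

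It is claimed next that, at a regular step,
$$\big|E_Q[\omega_j\mid\mathcal F_{j-1}]-n(p_{j-1})\big|\le\epsilon/2.\tag{12}$$
Let $\xi^*$ be the draw that maximizes $\hat n^T\xi_j^{(m)}$, and put $\omega^*:=(\xi^*-\xi_j^0)/\mu$. By Lemma 1-iii), $\omega_j=\omega^*$ on $\Gamma_j$. By (9), $\hat n=n(p_{j-1})+O(L^{-3/4})$ on $\Gamma_j$.

Consider large $M$ first. Fix a small $\delta>0$, and consider the conditions
$$\max_m|\xi_j^{(m)}|\le(1+\delta)\mu,\qquad\hat n^T\xi^*\ge(1-\delta)\mu,\qquad|\xi_j^0|\le\delta\mu.$$
As $M\to\infty$, they fail under $P$ with respective conditional probabilities at most
$$\beta^{-1}M^{1-(1+\delta)^2+o(1)},\qquad\exp\big(-\beta M^{1-(1-\delta)^2+o(1)}\big),\qquad M^{-\delta^2+o(1)}.$$
The sum is at most $M^{-\delta^2/2}$ for large $M$. For large $L_*$, the bound in (10) exceeds $M^{-\delta^2/4}$. The conditions therefore fail under $Q$ with conditional probability at most $M^{-\delta^2/4}$.

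When they hold, $|\omega^*-\hat n|\le\sqrt{4\delta+\delta^2}+\delta$. By the Cauchy–Schwarz inequality, (12) follows for all $M\ge M_0$ on choosing $\delta$ small, and then $M_0$ and $L_*$ large.

The remaining case is $\beta=1$ with $2\le M<M_0$. The components of the draws orthogonal to $\hat n$ do not influence which draw is maximal. Hence $\xi^*$ has mean $\mu\hat n$ given everything preceding S2, and $E[\omega^*\mid\mathcal F_{j-1}]=E[\hat n\mid\mathcal F_{j-1}]$. For these finitely many $M$, the bound in (10) tends to one as $L\to\infty$. Second moments are bounded, so (12) holds for large $L_*$.

By (12) and the second-moment bound, B1 or B3 can fail under $Q$ only if one of two martingales reaches size $cL$. Each has at most $L$ increments, with bounded fourth moments. The inequalities of Burkholder and Doob bound this probability by $CL^{-2}$. Lemma 4 and (11) complete the proof. $\square$

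## IV. PERFORMANCE ANALYSIS

The blocks are now chained together. This gives first the asymptotic growth of the error, and then the time by which that growth begins.

### A. Runs of Blocks

A *run* starts at a collapse time $k_0$ with error in $\mathcal C$ and scale at least $L_*$. It consists of consecutive blocks, with starting times $k_0<k_1<\cdots$ and scales $L_0,L_1,\dots$. The run *fails* if a block fails, and it *stops* if a successful block ends at a scale below $L_*$.

Since $V$ increases from block to block, every block starts in $\mathcal C$. A run that starts with $V\ge C_VL_*^\gamma$ never stops.

**Lemma 5.** *Runs have the following properties.*

*i) With conditional probability at least $M^{-C}$, the run does not fail.*

*ii) Suppose $V\ge0$ at time $k_0$. Then $k_i-k_0\le CL_i$ for every block that is reached. If the run is infinite, then*
$$\sum_{j\le k}|\hat p_j|^2\ge c(k-k_0)^{2r+1},\qquad k\ge k_1.\tag{13}$$
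*For any infinite run, whatever the initial sign of $V$, (13) holds for all large $k$.*

*iii) There is a constant $C_1$ such that, if $L_0\le2L$, then within $C_1L$ steps the run fails, stops, or reaches a collapse time with $V\ge C_VL^\gamma$ and $\rho\le C_1L$.*

*Proof:* A block with scale in $[\ell,2\ell)$ starts with $|V|\le C_V(2\ell)^\gamma$. If it succeeds, it raises $V$ by at least $c_0\ell^\gamma$. A run therefore contains at most $C$ such blocks, for every $\ell$. Summing over dyadic ranges gives
$$\sum_iL_i^{-3/2}\le C,\qquad\sum_{l\le i}L_l\le C\max_{l\le i}L_l.\tag{14}$$

Let $Z_i$ be the indicator that blocks $0,\dots,i$ succeed, multiplied by $\exp(C\mu^2\sum_{l\le i}L_l^{-3/2})$, and frozen once the run stops. By Proposition 1, $Z_i$ is a submartingale with mean at least one. By (14), $Z_i\le e^{C\mu^2}$. This proves i).

Let $V_i$ be the value of $V$ at time $k_i$. Then
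$$C_VL_i^\gamma\ge V_i\ge V_0+c_0\max_{l<i}L_l^\gamma.$$
If $V_0\ge0$, this gives $L_i\ge c\max_{l\le i}L_l$ for all $i$. In any infinite run the same holds for large $i$, because (14) forces $L_i\to\infty$. Hence $k_i-k_0\le CL_i$ by (14).

For $k_i\le k\le k_{i+1}$, it follows that $k-k_0\le CL_i\le2CL_{i-1}$. The last inequality in (8), applied to block $i-1$, gives (13).

For iii), note that $V_0\ge-C_V(2L)^\gamma$. Any successful block that ends with $V<C_VL^\gamma$ thus has scale at most $CL$. The first block not of this kind has scale at most $CL$ as well, since a successful block at most doubles the scale. Now apply (14). $\square$

**Lemma 6.** *For every $b$ there is a constant $C$ with the following property. If all re-sampled particles have $\rho(e)\le b$, then with conditional probability at least $M^{-C}$ a collapse time with $V\ge C_VL_*^\gamma$ and $\rho\le C$ occurs within $2r+1$ steps.*

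*Proof:* Fix $e^*$ with $V(e^*)>0$, and a large constant $\Lambda$. By controllability, there are values of $\xi^0_j/\mu$ over the next $r$ steps whose total contribution to (2) is $\Delta_\Lambda e^*$. With probability at least $M^{-C}$, the actual values are within unit distance of these, and all draws $\xi_j^{(m)}$ have norm at most $\mu t_*$.

Next apply Lemma 2. The resulting common error is $e=F^j\Delta_\Lambda e^*+O(1)$ with $j\le r+1$, where the $O(1)$ term is bounded independently of $\Lambda$. Thus $\Delta_\Lambda^{-1}e\to e^*$ uniformly as $\Lambda\to\infty$. For large $\Lambda$, one has $V(e)\ge\Lambda^\gamma V(e^*)/2\ge C_VL_*^\gamma$. $\square$

### B. Asymptotic Analysis

**Theorem 1.** *Under A1–A3, let $r\ge3$ and consider any filter of the form S1–S4. There are constants $c,C>0$, depending only on the model and $\beta$, such that*
$$c\sqrt{\log M}\le\liminf_{k\to\infty}\frac{\mathrm{RMSE}_k}{k^r}\le\limsup_{k\to\infty}\frac{\mathrm{RMSE}_k}{k^r}\le C\sqrt{\log M}\tag{15}$$
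*with probability at least $M^{-C}$. If $r\not\equiv2\pmod4$, then (15) holds almost surely.*

*Proof:* By (2), every particle satisfies $|p_k|\le Ck^{r-1}(|e_0|+\sum_{j\le k}\nu_j)$. By (3) and the martingale strong law, $\limsup k^{-1}\sum_{j\le k}\nu_j\le C$. The upper bound in (15) therefore holds almost surely.

Let $\mathcal D$ be the event that the lower bound holds. By (13), $\mathcal D$ occurs whenever some run is infinite. With probability at least $1/2$, all initial errors have scale at most a constant. Lemmas 6 and 5-i) then give $P(\mathcal D)\ge M^{-C}$.

Now let $r\not\equiv2\pmod4$, so that $\mathcal C$ is the whole space. From an arbitrary history, use Lemma 2 to reach a collapse time. If its scale is at least $L_*$, start a run. If the scale is smaller, or if that run stops, use Lemma 6 and start a run that cannot stop.

These are at most four stages, and each goes as required with conditional probability at least $M^{-C}$. Hence $P(\mathcal D\mid\mathcal F_k)\ge M^{-C}$ for every $k$. By Lévy's zero–one law the left-hand side converges to $\mathbb 1_{\mathcal D}$, so $P(\mathcal D)=1$. $\square$

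**Remark 1.** The estimate $F^kE[x_0]$ uses no measurements and has position MSE $O(k^{2r-1})$. By Theorem 1 and Fatou's lemma, the time-averaged MSE of the PF exceeds that of this estimate by an unbounded factor, for every $r\ge3$.

### C. Finite-Horizon Analysis

**Theorem 2.** *Under A1–A3, let $r\ge3$ with $r\not\equiv2\pmod4$, and consider any filter of the form S1–S4. There are constants $c,C>0$, depending only on the model and $\beta$, such that for every $K\ge M^C$,*
$$P\big(\mathrm{RMSE}_k\ge c\sqrt{\log M}\,k^r\ \text{ for all }k\ge K\big)\ge1-K^{-1/10}.$$

*Proof:* Put $L:=K^{3/4}$. Call a collapse time *low* if $\rho<L$, and *critical* if $V\ge C_VL^\gamma$ and $\rho\le C_1L$. Let $\Omega$ be the event on which:

a) every interval of length $K^{1/4}$ in $[0,K]$ contains a collapse time;

b) the initial errors and $\nu_1,\dots,\nu_K$ are at most $K^{1/4}$ in norm; and

c) the block started at any collapse time $k$ with scale at least $\max(k,K)^{3/4}$ succeeds.

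By Lemma 2, a) fails with probability at most $CK\exp(-cM^{-C}K^{1/4})$. By (3) and the Gaussian prior, b) fails with probability at most $CKe^{-c\sqrt K}$. By Proposition 1, c) fails with probability at most
$$C\mu^2\sum_{k\ge0}\max(k,K)^{-9/8}\le C\mu^2K^{-1/8}.$$

From a low time, follow the strategy in the proof of Theorem 1. By Lemmas 5 and 6, a critical time is reached within $C_2L$ steps with conditional probability at least $M^{-C}$, where $C_2$ is a constant.

Suppose that $\Omega$ holds and that no critical time occurs by $K/2$. By a), b), and (5), a bounded rescaled error $\Delta_L^{-1}e$ moves by $O(K^{-1/4})$ before the next collapse time. Hence the first collapse time is low, and the collapse time following a low time $s\le K/4$ has scale at most $2L$.

If that collapse time is not low, start a run there. By c), no block fails before a low time is reached. By Lemma 5-iii), a low time therefore comes within $C_1L$ steps. Thus low times recur at intervals of at most $CL$ throughout $[0,K/4]$.

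Let $s_1$ be the first low time, and $s_{j+1}$ the first low time after $s_j+C_2L$. On the event under consideration, at least $cK^{1/4}$ of these stopping times lie in $[0,K/4]$, and none is followed by a critical time within $C_2L$ steps. This has probability at most $(1-M^{-C})^{cK^{1/4}}$.

Finally, suppose that $\Omega$ holds and that $k_0\le K/2$ is critical. In the run started at $k_0$, every block reached has $L_i\ge L$, because $V\ge C_VL^\gamma$. If $k_i\ge K$, Lemma 5-ii) also gives $L_i\ge ck_i\ge k_i^{3/4}$. By c) and induction, the run is infinite.

Since $k_1\le k_0+C_1L\le K$, inequality (13) gives the asserted bound for all $k\ge K$. The four exceptional probabilities add up to at most $K^{-1/10}$ when $K\ge M^C$ with $C$ large. $\square$

**Remark 2. (Communication Cost)** In the setting of Theorem 2, suppose that $\mathrm{RMSE}_K$ must stay below a fixed tolerance with probability $1/2$. For large $K$, this forces $M\ge K^{1/C}$. A network that exchanges one weight per particle must then increase its traffic per step as a power of the mission length.

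## V. THE OPTIMAL IS DENSITY

The optimal IS density $p(x_k\mid x_{k-1},y_k)$ is not within a fixed factor of the prior, so it needs a separate analysis. The following assumption uses the discretization of [11], extended to order $r\ge1$.

**A4.** The $r$th derivative of the position is constant over each sampling period, that is, $B_j=\Sigma^{1/2}/(r-j)!$ with $\Sigma$ positive definite. The sensors measure position only, so $J'=0$.

At each step, the filter draws $M$ parents independently from a distribution on the previous particles. This distribution may depend on the past and on $y_k$, which covers multinomial re-sampling and the auxiliary PF [19]. Each parent has one child, drawn from the optimal IS density. The estimate is any convex combination of the children. Constants in this section may depend on $M$.

Let $W:=BA^T(I+AA^T)^{-1}$ and $\Phi:=(I-WH)F$. By Gaussian conditioning, the unnormalized error $\varepsilon:=x-x_k$ along any line of descent obeys
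$$\varepsilon_k=\Phi\varepsilon_{k-1}+Wv_k-(I-WH)B\xi_k^0+B(I+A^TA)^{-1/2}\zeta_k,\tag{16}$$
where each child has its own standard Gaussian vector $\zeta_k$. Let $\varrho$ be the spectral radius of $\Phi$.

**Lemma 7.** *Under A1, A2, and A4, one has $\varrho<1$ if $r\le2$, and $\varrho>1$ if $r\ge3$.*

*Proof:* Choose coordinates with $B_0=I$ and $J$ diagonal. Then $\Phi$ splits into one block per axis. With $F$ now denoting the one-axis matrix, each block is $(I-\theta b\iota^T)F$. Here $b_j=r!/(r-j)!$, the vector $\iota$ selects the position, and $\theta=J_{ii}/(1+J_{ii})\in(0,1)$.

The binomial theorem gives $\iota^TF^nb=(n+1)^r-n^r$. Euler's identity [20] states that
$$\sum_{n\ge0}\big((n+1)^r-n^r\big)z^{-n}=\frac{zE_r(z)}{(z-1)^r},\qquad|z|>1,$$
where the Eulerian polynomial $E_r$ has degree $r-1$ and satisfies $z^{r-1}E_r(1/z)=E_r(z)$ and $E_r(1)=r!$. By the matrix determinant lemma, the characteristic polynomial of the block is
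$$\chi(z)=(1-\theta)(z-1)^r+\theta zE_r(z).$$

Substitute $z=(1+s)/(1-s)$ to obtain
$$\Pi(s):=(1-s)^r\chi(z)=(1-\theta)(2s)^r+\theta(1+s)\tilde E(s),$$
where $\tilde E(s):=(1-s)^{r-1}E_r(z)$ is an even polynomial with $\tilde E(0)=r!$. Note that $\Pi(1)=2^r\ne0$, and that $|z|-1$ has the sign of $\operatorname{Re}s$.

For $r\le2$, the polynomial $\Pi$ has degree $r$ and positive coefficients. Its roots have negative real parts, so $\varrho<1$.

For $r\ge3$, write $\Pi(s)/\Pi(0)=1+\pi_1s+\pi_2s^2+\pi_3s^3+\cdots$. Since $\tilde E$ is even, $\pi_1=1$ and $\pi_3\ge\pi_2$. Suppose that no root has positive real part. Then $\Pi/\Pi(0)=\prod_i(1+a_is+d_is^2)$ with $a_i,d_i\ge0$, and
$$0\ge\pi_1\pi_2-\pi_3=\sum_ia_id_i+\sum_{i\ne j}a_i^2a_j+2\sum_{i<j<l}a_ia_ja_l.$$
Because $\sum_ia_i=1$, one factor must equal $1+s$. This contradicts $\Pi(-1)=(1-\theta)(-2)^r\ne0$. $\square$

**Theorem 3.** *Under A1, A2, and A4, consider the filter of this section with any $M\ge1$. If $r\le2$, then $\sup_kE|\hat x_k-x_k|^2<\infty$. If $r\ge3$, then almost surely*
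$$\lim_{k\to\infty}\frac1k\log\mathrm{RMSE}_k=\log\varrho>0.$$

*Proof:* Let $N_k$ be the largest norm among $v_k$, $\xi_k^0$, and the $M$ vectors $\zeta_k$. These variables are i.i.d. with Gaussian tails. By (16), every particle satisfies
$$|\varepsilon_k|\le\|\Phi^k\|\max_m|\varepsilon_0^{(m)}|+C\sum_{j\le k}\|\Phi^{k-j}\|N_j.$$
This proves the claim for $r\le2$, and the upper bound for $r\ge3$.

Let $r\ge3$, and take $f\ne0$ with $f^*\Phi=\lambda f^*$ and $|\lambda|=\varrho$. Then $f^*W\ne0$, since otherwise $\lambda$ would be an eigenvalue of $F$.

Given any history up to time $k$, all parents at step $k+1$ coincide with probability at least $M^{1-M}$. The children then have a common conditional mean error $\bar\varepsilon$. For every particle at time $k+1+n$ with $n\ge1$, equation (16) gives
$$\big|\lambda^{-n}f^*\varepsilon_{k+1+n}-f^*\bar\varepsilon-\lambda^{-1}f^*Wv_{k+2}\big|\le Y,$$
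$$Y:=C\Big(\max_m|\zeta_{k+1}^{(m)}|+\max_m|\zeta_{k+2}^{(m)}|+|\xi_{k+2}^0|+\sum_{j\ge2}\varrho^{-j}N_{k+1+j}\Big).$$

The variable $Y$ has finite mean. It is independent of $v_{k+2}$ and of everything up to the choice of parents, and $Y\le2E[Y]$ with probability at least $1/2$. By the symmetry of $v_{k+2}$, the event $|f^*\bar\varepsilon+\lambda^{-1}f^*Wv_{k+2}|\ge2E[Y]+1$ has probability bounded below, whatever the value of $\bar\varepsilon$. Lévy's zero–one law now yields
$$\liminf_{k\to\infty}\varrho^{-k}\min_m|\varepsilon_k^{(m)}|>0\quad\text{almost surely}.\tag{17}$$

It remains to pass to the position estimate. By the Borel–Cantelli lemma, the time since the last single-parent step is $O(\log k)$. The diameter of the cloud is therefore at most $e^{o(k)}$.

Moreover, $(H,\Phi)$ is observable. Indeed, $H\Phi=(I+AA^T)^{-1}HF$. An eigenvector of $\Phi$ in the kernel of $H$ would thus be an eigenvector of $F$ with zero position, and there is none.

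By observability, (16), and (17), for large $k$ every line of descent has position error at least $\varrho^ke^{-o(k)}$ at one of the times $k-rD,\dots,k$. The estimate is within $e^{o(k)}$ of that line, and the lower bound follows. $\square$

For $r=3$, one has $E_3(z)=z^2+4z+1$. As the likelihood becomes peaky, $\theta\to1$ and the growth factor per step tends to $2+\sqrt3$.

**Remark 3.** The theorems do not rule out every IS density. Let $\check x_k$ be the state of the polynomial that interpolates the last $r$ fused position measurements, and choose $\Theta$ so that $F-B\Theta$ is stable. Draw $\xi_k^{(m)}$ from the Gaussian density with identity covariance and mean $-\Theta(\tilde x_{k-1}^{(m)}-\check x_{k-1})$. Every line of descent then obeys a stable recursion, and the first step in the proof of Theorem 3 gives bounded MSE for all $r$ and $M$. This density uses past measurements and is not within a fixed factor of the prior.

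## VI. CONCLUSIONS

Long-run tracking with a fixed number of particles was analyzed for linear-Gaussian kinematic models. For $r\ge3$, re-sampling acts as an unstable relay. Under A1–A3, the B-PF and the SMC-PF diverge at the rate $\sqrt{\log M}\,k^r$ with positive probability. For $r\not\equiv2\pmod4$, they do so almost surely and after a time polynomial in $M$. With piecewise-constant state noise, position-only sensors, and multinomial re-sampling, the optimal IS density diverges exponentially for every $r\ge3$.

Almost-sure divergence of S1–S4 for $r=6,10,\dots$ was not established, and the exponent in Theorem 2 was not optimized. Nonlinear sensors, and the SMC-PF with fewer than $M_0$ particles, are also outside the analysis.
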